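# A short proof of the localization transition for power-law random banded matrices of fixed bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real symmetric Gaussian $N\times N$ matrices whose entries have size $|x-y|^{-\alpha}$ outside a band of arbitrary fixed width. We prove that the eigenstates change from localized to extended at $\alpha=1$, as predicted by Mirlin, Fyodorov, Dittes, Quezada and Seligman. For $\alpha>1$ a typical eigenstate is localized, with typical amplitude of exact order $r^{-\alpha}$ at distance $r$. For $0\le\alpha<1$ all but a vanishing fraction of the eigenstates fill the sample, up to a power of $\log N$. At $\alpha=1$ the mean inverse participation ratio tends to zero. The tools are Schur complements, averaging over one diagonal entry at a time, and Gaussian concentration. Multifractal exponents and level statistics are not treated.

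## I. Introduction

Random banded matrices describe a particle with random hopping on a line. Mirlin, Fyodorov, Dittes, Quezada and Seligman [1] considered hopping amplitudes that decay like $r^{-\alpha}$. From a non-rigorous analysis of a nonlocal $\sigma$-model they concluded that, whatever the bandwidth $b$, the states are extended for $\alpha<1$ and localized for $\alpha>1$, with tails $|\psi(r)|^2\sim r^{-2\alpha}$. At $\alpha=1$ they found no localization. Levitov's count of resonances [2] gives the same threshold for weak hopping.

The closest rigorous work on the extended side is that of Fan, Yang and Yin [3]. For complex entries they prove the predicted lower bounds on the localization length in the bulk, assuming $b\ge N^{\epsilon}$ when $\alpha\ge1/2$. Their analysis of resolvent loops and graphical expansions takes over a hundred pages. It also yields local laws and universality, which are not obtained here. Von Soosten and Warzel [4] studied a hierarchical analogue. We borrow their idea of trading Gaussian blocks, scale by scale, for shifts of the spectral parameter.

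On the localized side, the fractional moment method [5] handles summable hopping at strong disorder. At arbitrary disorder, the barrier method of Simon and Spencer [6] was developed for deterministic power-law hopping by Jakšić and Molchanov [7]. Jiang and Shi [8] extended it to $\alpha>3/2$. Like [8], we place barriers at geometrically growing distances and select them in a way that preserves conditional independence. The random signs of the hopping then allow us to reach every $\alpha>1$.

The purpose of this paper is to prove the transition directly, for every fixed $b$. We know of no earlier proof at this generality of either phase near $\alpha=1$. No result of [1–8] is used.

## II. The ensemble and the theorem

Fix $b>0$ and $\alpha\ge0$. Let $H$ be real symmetric, indexed by $\{1,\dots,N\}$. Its entries $H_{uv}$, $u\le v$, are independent centered Gaussians of variance $(1+\delta_{uv})S_{uv}$, where
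$$S_{uv}=a(|u-v|)^2,\qquad a(r)=\begin{cases}1,&r\le b,\\ (b/r)^{\alpha},&r>b.\end{cases}$$
Let $(\lambda_k,\psi_k)$ be its eigenvalues and normalized eigenvectors. For $q>1$ put $I_q(\psi)=\sum_y|\psi(y)|^{2q}$.

The *state seen from the site $x$* is the pair $(\lambda,\psi)$ obtained by choosing $k$ with probability $\psi_k(x)^2$. If $x$ is uniformly distributed, so is $k$. The mean inverse participation ratio is therefore
$$\langle I_q\rangle=\frac1N\,\mathbb E\sum_kI_q(\psi_k)=\frac1N\sum_x\mathbb E|\psi(x)|^{2q-2}.\tag{1}$$
A random quantity $X$ is *tight* if $\mathbb P(|X|>t)\to0$ as $t\to\infty$, uniformly in $N$ and in the sites involved.

**Theorem.** *Let $b>0$ be fixed.*

**(a)** *Let $\alpha>1$ and $0<\varepsilon<\alpha-1$. For the state seen from $x$, the quantities*
$$\frac1{|\psi(x)|},\qquad \sup_{r\ge1}\,r^{\alpha-1-\varepsilon}\Big(\sum_{|y-x|>r}\psi(y)^2\Big)^{1/2},\qquad\big(|x-y|^\alpha|\psi(y)|\big)^{\pm1}\quad(y\ne x)$$
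*are tight. In particular, $\inf_N\langle I_q\rangle>0$.*

**(b)** *Let $0\le\alpha<1$ and $\kappa=4/(1-\alpha)$. There is a constant $C$ such that the fraction of eigenvectors violating*
$$\max_y\psi_k(y)^2\le C(\log N)^\kappa/N\tag{2}$$
*tends to zero in probability. If $1/2<\alpha<1$, $R$ is fixed and $N$ is large, then with probability at least $1-e^{-(\log N)^2}$ every eigenvector with $|\lambda_k|\le R$ obeys (2). Such an eigenvector has $I_q=N^{1-q+o(1)}$.*

**(c)** *Let $\alpha=1$. For each $R$ there are $C,c>0$ such that the state seen from any $x$ satisfies*
$$\mathbb P\big(|\lambda|\le R,\ \psi(x)^2>C/\log N\big)\le CN^{-c}.$$
*In particular, $\langle I_q\rangle\to0$.*

Below, $C,c>0$ may depend on $\alpha$, $b$ and other fixed parameters, but never on $N$, sites or scales. We write $e_y$ for the basis vectors and $\langle f,g\rangle=\sum f_ug_u$. The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. The submatrix on a set $U$ is $H_U$, and a superscript $(y)$ means that site $y$ is deleted. Vectors are extended by zero.

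## III. Averaging over the diagonal: General formulas

Let $Z$ be diagonal with $\operatorname{Im}Z\ge0$, and let $G=(H-Z)^{-1}$. The Ward identity $\operatorname{Im}G=G^*(\operatorname{Im}Z)G$ gives, for diagonal $D$ with $0\le D\le\operatorname{Im}Z$,
$$\|D^{1/2}Ge_y\|^2\le\operatorname{Im}G_{yy},\qquad\|D^{1/2}GD^{1/2}\|\le1.\tag{3}$$
If $h$ is the off-diagonal part of column $y$, then
$$G_{yy}=(H_{yy}-Z_y-\Sigma_y)^{-1},\qquad\Sigma_y=\langle h,G^{(y)}h\rangle,\qquad \operatorname{Im}\Sigma_y\ge0.\tag{4}$$
For $Z=E+i\eta$ the spectral theorem gives
$$\psi_k(y)^2\le2\eta\operatorname{Im}G_{yy}\qquad\text{if }|\lambda_k-E|\le\eta.\tag{5}$$

### A. The weighted resolvent

The first lemma is a trace-norm form of Wegner's estimate [9]. Related Hilbert–Schmidt bounds appear in [8,10].

**Lemma 1.** *Let $H$ be any real symmetric matrix with fixed off-diagonal entries. Suppose that each diagonal entry, given the others, has a density bounded by $\rho$. For fixed diagonal $Z$ and $w$ with $\operatorname{Im}Z\ge0$ and $w\ge0$, and for $0<s<1$,*
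$$\mathbb E\|wGw\|_1^s\le\frac{4(\pi\rho)^s}{1-s}\sum_uw_u^{2s}.$$

*Proof.* By Fatou's lemma we may assume $w>0$. Put $M=w^{-1}(H-Z)w^{-1}$ and $T=(M-i/t)^{-1}$. Let $n(t)$ count the singular values of $M$ that are at most $1/t$. Then $T$ has at least $n(t)$ singular values of size at least $t/2$. Since $\operatorname{Im}T\ge T^*T/t$,
$$n(t)\le\frac4t\sum_u\operatorname{Im}T_{uu}.$$
By the Schur formula $T_{uu}=(H_{uu}/w_u^2-\zeta)^{-1}$, where $\zeta$ does not involve $H_{uu}$ and $\operatorname{Im}\zeta\ge1/t$. Hence $\operatorname{Im}T_{uu}\le t$ and $\mathbb E\operatorname{Im}T_{uu}\le\pi\rho w_u^2$, so
$$\mathbb E\,n(t)\le4\sum_u\min(1,\pi\rho w_u^2/t).$$
In particular, $M$ is almost surely invertible. Integrating against $st^{s-1}dt$ gives the stated bound for $\mathbb E\sum_j\sigma_j^s$, where $\sigma_j$ are the singular values of $M^{-1}=wGw$. Finally, $(\sum\sigma_j)^s\le\sum\sigma_j^s$. ∎

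Suppose that $\alpha>1/2$ and that $h$ is independent of $H^{(y)}$, with independent centered entries of variance at most $w_u^2=S_{yu}$. The singular value decomposition gives $\mathbb E_h|\Sigma_y|\le\|wG^{(y)}w\|_1$. Lemma 1 with $1/(2\alpha)<s<1$ then yields
$$\mathbb E|\Sigma_y|^s\le C\rho^s.\tag{6}$$

### B. The density of states

Lower bounds on the mean density of states are classical [9,11]. We need one that holds with high probability. The argument below is akin to concentration by size biasing [12].

**Lemma 2.** *Let $\alpha>1/2$. Let $H$ be a symmetric matrix on a subset of the sites, with independent centered Gaussian entries whose variances lie between one half of and the full values in Sec. II. Let $Z,D$ be fixed diagonal matrices with $\operatorname{Im}Z>0$ and $0\le D\le\operatorname{Im}Z$. Assume $|Z_u|\le R$ whenever $D_u>0$. Then $n=\sum_uD_u\operatorname{Im}G_{uu}$ satisfies*
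$$\mathbb E\,e^{-n}\le e^{-c_R\operatorname{Tr}D}.$$

*Proof.* A symmetric rank-one change of $H$ changes $D^{1/2}GD^{1/2}$ by a matrix of rank at most one. By (3) this matrix has norm at most $2$, so $n$ changes by at most $2$.

For $0\le\theta\le1$ let $\mathbb P_\theta$ be the probability law proportional to $e^{-\theta n}\mathbb P$. Since
$$-\log\mathbb E e^{-n}=\int_0^1\mathbb E_\theta n\,d\theta,$$
it suffices to show that $\mathbb E_\theta\operatorname{Im}G_{yy}\ge c_R$ whenever $D_y>0$.

Let $n'$ be the value of $n$ after row and column $y$ of $H$ are set to zero. Then $|n-n'|\le4$. The probability law $\mathbb Q$ proportional to $e^{-\theta n'}\mathbb P$ therefore satisfies $\mathbb P_\theta\ge e^{-8}\mathbb Q$.

Under $\mathbb Q$, row $y$ keeps its original law and is independent of $H^{(y)}$. The conditional density of any other diagonal entry has grown by a factor of at most $e^2$. Thus (6) holds under $\mathbb Q$, and $\zeta=Z_y+\Sigma_y$ satisfies $|\zeta|\le R'$ with $\mathbb Q$-probability at least $1/2$, for some $R'$ depending on $R$. For such $\zeta$,
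$$\int_{-2R'}^{2R'}\operatorname{Im}\frac1{v-\zeta}\,dv\ge\frac\pi2 .$$
The entry $H_{yy}$ is independent of $\zeta$, and its density is bounded below on $[-2R',2R']$. By (4), $\mathbb E_{\mathbb Q}\operatorname{Im}G_{yy}\ge c_R$. ∎

### C. From a fixed energy to the eigenstates

Fix $x$, and let $h$ be the off-diagonal part of column $x$. For real $E$ put
$$f_E=e_x-(H^{(x)}-E)^{-1}h=\frac{Ge_x}{G_{xx}},\qquad G=(H-E)^{-1}.\tag{7}$$
The next lemma is the usual spectral averaging [13].

**Lemma 3.** *For a Borel set $\mathcal B\subset\mathbb R^N$, the state seen from $x$ satisfies*
$$\mathbb P\big(|\lambda|\le R,\ \psi/\psi(x)\in\mathcal B\big)\le C\int_{-R}^R\mathbb P(f_E\in\mathcal B)\,dE.$$

*Proof.* Fix all entries except $H_{xx}$. Almost surely $h$ is orthogonal to no eigenvector of $H^{(x)}$. The eigenvalues of $H$ are then the solutions of $H_{xx}=v(E)$, where $v(E)=E+\Sigma_x(E)$. The corresponding eigenvectors satisfy $\psi/\psi(x)=f_E$. Moreover,
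$$v'(E)=\|f_E\|^2=\psi(x)^{-2}.$$
Change variables from $H_{xx}$ to $E$ on each branch of $v$. The Jacobian cancels the sampling weight $\psi(x)^2$, and the density of $H_{xx}$ is bounded. ∎

Large energies carry little weight when $\alpha>1/2$:
$$\mathbb P(|\lambda|>R)\le R^{-2}\,\mathbb E(H^2)_{xx}\le CR^{-2}.\tag{8}$$

## IV. Passing from one scale to the next

### A. Restoring the hopping across a cut

In this subsection $\alpha>1$ and $E$ is real. Fix
$$1<\gamma<\alpha,\qquad 1/\gamma<s<1.$$
Write $H_{uv}=S_{uv}^{1/2}\xi_{uv}$ for $u\ne v$. Let $\mathcal A$ be the $\sigma$-field generated by the variables $\min(|\xi_{uv}|,1)$. It records where the hopping is unusually weak.

Given $\mathcal A$, the entries remain independent and centered, and the diagonal keeps its law. Since $\mathbb E(\xi^2\mid|\xi|\ge1)<3$, the conditional off-diagonal variances obey
$$S'_{uv}\le3S_{uv}\min(\xi_{uv}^2,1).\tag{9}$$
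Call $X\ge0$ *tame* if $\mathbb E(X^c\mid\mathcal A)\le C$ for deterministic constants $c,C$.

Let $\Lambda$ be an interval of sites. Two or four half-integers, called cuts, divide it into blocks. Let $d(u)$ be the distance from $u$ to the nearest cut. The interval and the cuts may depend on $\mathcal A$.

Write $H_\Lambda=H^0+K$, where $K$ contains the entries joining different blocks, and put $G=(H_\Lambda-E)^{-1}$. For $\varphi$ supported in one block, define
$$\nu(\varphi)^2=\max_{v\text{ outside that block}}d(v)^\gamma\sum_uS'_{uv}\varphi_u^2 ,$$
with $\nu=0$ if there is no such $v$.

**Lemma 4.** *Let $\varphi,\varphi'$ each be supported in one block and be determined by $\mathcal A$ and $H^0$. Let $\omega\ge0$ be diagonal and $\mathcal A$-measurable, with $\sum\omega_u^{2s}\le1$. There is a tame $X$ such that*
$$\|\omega GK\varphi\|\le X\nu(\varphi),\qquad|\langle K\varphi,GK\varphi'\rangle|\le X\nu(\varphi)\nu(\varphi').$$
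*The constants depend only on $\alpha,b,\gamma,s$.*

The idea is to delete the sites within distance $m$ of the cuts. The remaining coupling is perturbative with probability $1-Cm^{-c}$, and restoring the deleted sites costs only a power of $m$.

*Proof.* Condition on $\mathcal A$ throughout. For $m\ge1$ put
$$W=\{u\in\Lambda:d(u)<m\},\qquad U=\Lambda\setminus W,\qquad w_u^2=d(u)^{-\gamma}+\omega_u^2 .$$
On $U$ define
$$T=w(H^0_U-E)^{-1}w,\qquad F=|T|^{1/2}w^{-1},\qquad Y=FK_UF^{\mathsf T}.$$
With $J=\operatorname{sgn}T$ we have $(H^0_U-E)^{-1}=F^{\mathsf T}JF$, and hence
$$G_U:=(H_U-E)^{-1}=F^{\mathsf T}(J+Y)^{-1}F.\tag{10}$$
Lemma 1 gives
$$\mathbb E\|T\|_1^s\le C,\qquad\mathbb E\|G_{WW}\|^s\le Cm,$$
where $G_{WW}$ is the $W\times W$ block of $G$.

Let $\Gamma$ be the $W\times U$ block of $H$, and set $[f]^2=\|Ff_U\|^2+\|f_W\|^2$. We compute three second moments, each time using $\|Fe_u\|^2\le d(u)^\gamma|T|_{uu}$.

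1. Sites $u,v\in U$ in different blocks satisfy $|u-v|\ge d(u)+d(v)$, so $S'_{uv}\le C(d(u)d(v))^{-\alpha}$. Summing over such pairs,
$$\mathbb E(\|Y\|_2^2\mid H^0)\le2\sum S'_{uv}\|Fe_u\|^2\|Fe_v\|^2\le Cm^{-2(\alpha-\gamma)}\|T\|_1^2.$$

2. Given $H^0$, the coordinates $(K\varphi)_v$ are centered and uncorrelated, with variances at most $\nu(\varphi)^2d(v)^{-\gamma}$. Hence
$$\mathbb E([K\varphi]^2\mid H^0)\le(\|T\|_1+C)\,\nu(\varphi)^2,$$
and likewise for $\varphi'$.

3. For $u\in W$ and $v\in U$ we have $d(v)\le m+|u-v|$, so $S'_{uv}d(v)^\gamma\le Cm^\gamma$. Since $\Gamma$ is independent of $H_U$,
$$\mathbb E(\|\Gamma F^{\mathsf T}\|_2^2\mid H_U)\le Cm^{1+\gamma}\|T\|_1.$$

By Markov's inequality, outside an event of probability $Cm^{-c}$ we have
$$\|T\|_1\le m^{(\alpha-\gamma)/2},\qquad \|Y\|\le\tfrac12,\qquad\|G_{WW}\|,\ \|\Gamma F^{\mathsf T}\|\le m^C,$$
as well as $[K\varphi]\le m^C\nu(\varphi)$ and $[K\varphi']\le m^C\nu(\varphi')$. In particular $\|(J+Y)^{-1}\|\le2$.

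Insert (10) into the Schur formula
$$\langle f,Gg\rangle=\langle f_U,G_Ug_U\rangle+\big\langle f_W-\Gamma G_Uf_U,\ G_{WW}(g_W-\Gamma G_Ug_U)\big\rangle .$$
This gives $|\langle f,Gg\rangle|\le Cm^C[f][g]$ for all $f,g$. Since $\omega\le w$ and $\omega\le1$, we also have $[\omega f]^2\le(\|T\|_1+1)\|f\|^2$.

The smallest $X$ satisfying the two claimed inequalities therefore obeys $\mathbb P(X>Cm^C)\le Cm^{-c}$ for every $m\ge1$. Hence it is tame. ∎

### B. Removing a Gaussian block

The next lemma is a form of the subordination relation for the deformed Gaussian orthogonal ensemble (GOE). The method, integration by parts together with the Poincaré inequality, is standard [14].

We use two facts about a function $f$ of a standard Gaussian vector. First, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. Second, if $f$ is real and $1$-Lipschitz, then $\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/2}$ for $t>0$.

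**Lemma 5.** *Let $P$ project onto a set $B$ of sites. Let $\Phi$ be a GOE matrix supported on $B\times B$, with variances $(1+\delta_{uv})\tau$. Fix a real symmetric $A$ and a diagonal $Z$ with $\operatorname{Im}Z>0$ and $\operatorname{Im}Z\ge\eta P$. Assume $\chi=\tau/\eta^2\le1/4$, and put*
$$G=(A+\Phi-Z)^{-1},\qquad\zeta=\tau\,\mathbb E\operatorname{Tr}PG,\qquad\tilde G=(A-Z-\zeta P)^{-1}.$$
*Then $|\zeta|\le\sqrt{8\tau|B|}$, and for $y\in B$ and $t>0$,*
$$\mathbb P\big(\operatorname{Im}G_{yy}>e^{t+2\chi}\operatorname{Im}\tilde G_{yy}\big)\le e^{-t^2/(4\chi)}.$$

*Proof.* In the Hilbert–Schmidt inner product, $\Phi/\sqrt{2\tau}$ is a standard Gaussian vector. Integration by parts in $G-\tilde G=-\tilde G(\Phi+\zeta P)G$ gives
$$\mathbb EG-\tilde G=\tau\tilde G\,\mathbb E\big[PGPG+(\operatorname{Tr}PG-\mathbb E\operatorname{Tr}PG)PG\big].$$
By the Poincaré inequality and (3),
$$\operatorname{Var}(\operatorname{Tr}PG)\le2\tau\,\mathbb E\|PGPGP\|_2^2\le2\eta^{-3}\operatorname{Im}\zeta .$$
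Put $p=\mathbb E\operatorname{Im}G_{yy}$ and $\tilde p=\operatorname{Im}\tilde G_{yy}$. The Cauchy–Schwarz inequality and (3), applied to both $G$ and $\tilde G$, yield
$$|\mathbb EG_{yy}-\tilde G_{yy}|\le\tau\sqrt{\frac{\tilde p}{\eta+\operatorname{Im}\zeta}}\left(\frac1\eta+\sqrt{\frac{2\operatorname{Im}\zeta}{\eta^3}}\right)\sqrt{\frac p\eta}\le2\chi\sqrt{p\tilde p}.$$
Taking imaginary parts gives $\sinh\big(\frac12|\log(p/\tilde p)|\big)\le\chi$, so $|\log(p/\tilde p)|\le2\chi$. It follows that $\tilde p\le2p$ and $|\mathbb EG_{yy}|\le2|\tilde G_{yy}|$.

By (3), $|\tilde G_{yy}|^2\le\tilde p/\operatorname{Im}\zeta$. Summing over $y\in B$, we get
$$|\zeta|^2\le4\tau^2|B|\sum_{y\in B}|\tilde G_{yy}|^2\le\frac{8\tau^2|B|\,\mathbb E\operatorname{Im}\operatorname{Tr}PG}{\operatorname{Im}\zeta}=8\tau|B|.$$

Finally, (3) shows that
$$|d\log\operatorname{Im}G_{yy}|\le\frac{\|PGe_y\|^2}{\operatorname{Im}G_{yy}}\,\|d\Phi\|\le\frac{\|d\Phi\|}\eta.\tag{11}$$
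Gaussian concentration and the bound $\mathbb E\log\operatorname{Im}G_{yy}\le\log p\le\log\tilde p+2\chi$ complete the proof. ∎

## V. The eigenstates for different values of $\alpha$

### A. Localized regime: $\alpha>1$

Take $\gamma=1+\varepsilon/3$ and $\beta=2\alpha-\gamma$, so that $\beta>\gamma$. Fix $x$ and a real $E$ with $|E|\le R$. All estimates below are uniform in $E$, and $\Xi$ denotes a tight variable that may change from line to line.

**Choice of barriers.** For $k\ge0$ put $\mu=\lceil(k+1)^{1/3}\rceil$. Call an integer radius $r$ *weak* if
$$|\xi_{uv}|\le\mu^{-\alpha}\quad\text{whenever}\quad|u-x|\le r<|v-x|\ \text{ and }\ |u-v|\le\mu.$$
At most $2\mu^2$ pairs are involved, so $r$ is weak with probability at least $(c\mu^{-\alpha})^{2\mu^2}=e^{-o(k)}$. Radii spaced $\mu$ apart involve disjoint pairs. The interval $[4^k,2\cdot4^k]$ therefore contains a weak radius with probability at least $1-Ce^{-k}$.

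If it does, let $r_k$ be the first one and put $\mu_k=\mu$. Otherwise put $r_k=4^k$ and $\mu_k=1$. These choices are $\mathcal A$-measurable, and for each $c>0$,
$$\mathbb E\mu_k^{-c}\le C(k+1)^{-c/3}.\tag{12}$$

Let $\Lambda_k$ be the set of sites with $|u-x|\le r_k$. Put $L_k=r_k+\mu_k$, which lies in $[4^k,3\cdot4^k]$. On $\Lambda_k$ define
$$\omega_k(u)=(L_k-|u-x|)^{-\beta/2},\qquad\varphi_k=(H_{\Lambda_k}-E)^{-1}e_x,\qquad\nu_k=\|\omega_k\varphi_k\|.$$
Suppose that the cuts include $x\pm(r_k+\frac12)$. For $u\in\Lambda_k$ and $v\notin\Lambda_k$ we have $\mu_k+|u-v|\ge(L_k-|u-x|)+d(v)$. By (9) and the choice of $r_k$,
$$S'_{uv}\le C(\mu_k+|u-v|)^{-2\alpha}\le C\omega_k(u)^2d(v)^{-\gamma}.$$
Consequently,
$$\nu(\varphi_k)\le C\nu_k.\tag{13}$$

**The recursion.** Cut $\Lambda_{k+1}$ at $x\pm(r_k+\frac12)$. The resolvent identity reads
$$\varphi_{k+1}=\varphi_k-(H_{\Lambda_{k+1}}-E)^{-1}K\varphi_k.\tag{14}$$
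On $\Lambda_k$ we have $\omega_{k+1}\le(L_k/L_{k+1})^{\beta/2}\omega_k$. Also $\sum_u\omega_{k+1}(u)^{2s}\le C\mu_{k+1}^{1-\beta s}$, where $\beta s>1$. Apply Lemma 4 to a multiple of $\omega_{k+1}$, and use (13) and $L_{k+1}\le12L_k$. This gives
$$\nu_{k+1}\le(L_k/L_{k+1})^{\beta/2}\,(1+\mu_{k+1}^{-c}X_k)\,\nu_k,\qquad X_k\text{ tame}.\tag{15}$$

No independence between scales is needed to iterate this. Put
$$\Theta_n=\sum_{k<n}\log(1+\mu_{k+1}^{-c}X_k).$$
Since $\log(1+z)\le z^p/p$ for $0<p\le1$, tameness and (12) give $\mathbb E\Theta_n\le Cn^{1-c}$. As $\Theta_n$ is nondecreasing,
$$\mathbb E\sup_{n\ge n_0}\frac{\Theta_n}n\le\sum_{j\ge0}\frac{\mathbb E\,\Theta_{2^{j+1}n_0}}{2^jn_0}\le Cn_0^{-c}.$$
When this supremum is at most $\varepsilon/3$, we have $\Theta_n-\varepsilon n/3\le\Theta_{n_0}$ for every $n$. Hence $\sup_n(\Theta_n-\varepsilon n/3)$ is tight. So is $\nu_0$, by Lemma 1. The ratios in (15) telescope, and we obtain
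$$\nu_k\le\Xi\,4^{-k(\beta/2-\varepsilon/3)}\qquad\text{for all }k.\tag{16}$$

**The mass at large distances.** Apply Lemma 4 to (14) again, now with the constant weight $|\Lambda_{k+1}|^{-1/(2s)}$. Since $1/s<\gamma$,
$$\|\varphi_{k+1}-\varphi_k\|\le X_k'\,4^{k\gamma/2}\nu_k,\qquad X'_k\text{ tame}.$$
A union bound shows that $\sup_k4^{-k\varepsilon/3}X_k'$ is tight. Since $(\beta-\gamma)/2=\alpha-1-\varepsilon/3$, (16) gives
$$\|\varphi_{k+1}-\varphi_k\|\le\Xi\,4^{-k(\alpha-1-\varepsilon)}\qquad\text{for all }k.$$
Now let $G=(H-E)^{-1}$. The vector $\varphi_k$ vanishes beyond distance $2\cdot4^k$ from $x$, and equals $Ge_x$ for large $k$. Summing the geometric series yields
$$\sup_k\|\varphi_k\|\le\Xi,\qquad\Big(\sum_{|y-x|>r}G_{xy}^2\Big)^{1/2}\le\Xi\,r^{-(\alpha-1-\varepsilon)}\quad\text{for all }r\ge1.\tag{17}$$

**The exact tail.** Let $r=|x-y|\ge8$, and choose $k$ with $8\cdot4^k\le r<32\cdot4^k$. Carry out the construction around both $x$ and $y$. This gives vectors $\varphi_k,\varphi'_k$ on two intervals at distance at least $r/2$.

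Cut the full sample at the four ends of these intervals. With $G^0=(H^0-E)^{-1}$, the identity $G=G^0-G^0KG^0+G^0KGKG^0$ gives
$$G_{xy}=-\langle\varphi_k,K\varphi'_k\rangle+\langle K\varphi_k,GK\varphi'_k\rangle.$$
Given $\mathcal A$ and $H^0$, the first term is centered, with variance at most $Cr^{-2\alpha}\|\varphi_k\|^2\|\varphi'_k\|^2$. By Lemma 4, (13) and (16), the second term has modulus at most $\Xi\,r^{-(2\alpha-1-\varepsilon)}$, and $2\alpha-1-\varepsilon>\alpha$. Together with (17), this shows that $r^\alpha|G_{xy}|$ is tight. For $r<8$ the same follows from Lemma 1.

By (4) and (6), $1/G_{xx}$ is tight. All these upper bounds therefore pass from $Ge_x$ to $f_E=Ge_x/G_{xx}$.

For the lower bound, condition on $H^{(x)}$. By (7), $f_E(y)$ is then Gaussian with variance at least $S_{xy}(G^{(x)}_{yy})^2$. The variable $1/G^{(x)}_{yy}$ is tight, again by (4) and (6). Hence $(r^\alpha|f_E(y)|)^{-1}$ is tight.

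Lemma 3 and (8) transfer these conclusions from $f_E$ to $\psi/\psi(x)$. The norm of this vector is $1/|\psi(x)|$, so the tightness statements of (a) follow. The bound on $\langle I_q\rangle$ follows from (1). ∎

### B. Extended regime: $1/2<\alpha<1$

Fix $y$ and $R$, and let $N$ be large. Put $\ell=\log N$ and
$$L_k=2^{-k}N,\qquad\eta_k=\ell^6/L_k,\qquad\tau_k=\ell^{-5}\eta_k^2=\ell^7/L_k^2.$$
Let $k_*\le2\ell$ be the largest $k$ with $L_k\ge\ell^\kappa$. Choose nested intervals $B_0\supset\dots\supset B_{k_*}\ni y$ with $|B_k|=\lceil L_k\rceil$, and let $P_k$ project onto $B_k$.

For $u,v\in B_k$,
$$S_{uv}\ge cL_k^{-2\alpha}\ge c\,\ell^8/L_k^2\ge2\sum_{j\le k}\tau_j.\tag{18}$$
This is where $\alpha<1$ enters. By (18) we can realize $H$ as $H_0$ in a sequence
$$H_k=H_{k+1}+\Phi_k,\qquad0\le k<k_*,$$
where $\Phi_k$ is a GOE block on $B_k$ with parameter $\tau_k$, independent of $H_{k+1}$. Every $H_k$ satisfies the variance condition of Lemma 2. We now remove the blocks one at a time. Each removal will double the lower bound on $\operatorname{Im}Z$ near $y$.

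Put $R_k=R+1+\sum_{j<k}4\sqrt{\ell\eta_j}$. Since $\eta_{k_*}\le\ell^{-2}$, we have $R_k\le R+2$. Let $\mathcal Z_k$ be the set of diagonal $Z$ with $\operatorname{Im}Z>0$ such that
$$\operatorname{Im}Z_u\ge\eta_k\quad\text{and}\quad|Z_u|\le R_k\qquad(u\in B_k).$$
Define
$$p_k=\sup_{Z\in\mathcal Z_k}\mathbb P\Big(\operatorname{Im}(H_k-Z)^{-1}_{yy}>e^{3(k_*-k)/\ell}/\eta_{k_*}\Big).$$
By (3), $p_{k_*}=0$.

Fix $k<k_*$ and $Z\in\mathcal Z_k$. Condition on $A=H_{k+1}$, and apply Lemma 5 with $\chi=\ell^{-5}$ and $t=1/\ell$. Except with probability $e^{-\ell^3/4}$,
$$\operatorname{Im}(H_k-Z)^{-1}_{yy}\le e^{2/\ell}\operatorname{Im}(H_{k+1}-Z-\zeta P_k)^{-1}_{yy}.\tag{19}$$
The shift satisfies $|\zeta|\le4\sqrt{\ell\eta_k}$ and
$$\operatorname{Im}\zeta=\ell^{-5}\eta_k\,\mathbb E(n\mid H_{k+1}),$$
where $n$ is the variable of Lemma 2 for $H_k$, $Z$ and $D=\eta_kP_k$. By that lemma and the inequalities of Markov and Jensen,
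$$\mathbb P(\operatorname{Im}\zeta<\eta_k)\le e^{\ell^5}\,\mathbb Ee^{-n}\le e^{\ell^5-c\ell^6}.$$

The shift depends on $H_{k+1}$, so we replace it by a point of a fixed net. The convex set
$$\{\zeta:\ |\zeta|\le4\sqrt{\ell\eta_k},\ \operatorname{Im}\zeta\ge\eta_k\}$$
contains an $(\eta_k/\ell)$-net with at most $C\ell^3/\eta_k\le N$ points. By the calculation in (11), moving $\zeta$ to the nearest net point $\zeta'$ changes the right side of (19) by a factor of at most $e^{1/\ell}$. Each $Z+\zeta'P_k$ lies in $\mathcal Z_{k+1}$. Therefore
$$p_k\le Np_{k+1}+2e^{-\ell^3/4},\qquad\text{and so}\qquad p_0\le2k_*N^{k_*}e^{-\ell^3/4}\le e^{-\ell^3/5}.$$

Take $Z=E+i\eta_0$, and use a union bound over $y$ and over a grid of energies of spacing $\eta_0$ in $[-R,R]$. By (5), with probability at least $1-e^{-\ell^2}$, every eigenvector with $|\lambda_j|\le R$ satisfies
$$\max_y\psi_j(y)^2\le2e^6\eta_0/\eta_{k_*}\le4e^6\ell^\kappa/N.$$
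By (8), the expected fraction of eigenvalues outside $[-R,R]$ is at most $C/R^2$, and $R$ is arbitrary. Finally,
$$N^{1-q}\le I_q(\psi)\le\max_y|\psi(y)|^{2q-2}.$$
This proves (b) for $\alpha>1/2$. ∎

### C. Mean-field regime: $0\le\alpha\le1/2$

Here the argument used for Wigner matrices [15] suffices. Keep $\ell=\log N$, and let $\tau=\min S_{uv}\ge cN^{-2\alpha}$. Then $\mathbb E\operatorname{Tr}H^2\le CN^2\tau\ell$. With $\Delta=\ell\sqrt{N\tau}$, the expected number of eigenvalues outside $[-\Delta,\Delta]$ is at most $CN/\ell$.

Divide $[-\Delta,\Delta]$ into $\lceil N\ell^{-3/2}\rceil$ bins of equal length $\eta$. Call a bin *full* if it contains at least $n_0=\ell^{5/4}$ eigenvalues. The other bins contain $o(N)$ eigenvalues in total.

For a bin with center $E$ and a site $y$, put
$$Q=\eta\operatorname{Im}(H^{(y)}-E-i\eta)^{-1},\qquad0\le Q\le1.$$
If the bin is full, interlacing gives $\operatorname{Tr}Q\ge\frac45(n_0-1)\ge n_0/2$. The column $h$ has covariance at least $\tau$ times the identity, so
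$$\mathbb E_h\,e^{-\langle h,Qh\rangle/(2\tau)}\le\det(1+Q)^{-1/2}\le e^{-\operatorname{Tr}Q/4}.$$
Thus, outside an event of probability $N^2e^{-n_0/16}$, we have $\langle h,Qh\rangle\ge\tau n_0/8$ for every full bin and every $y$. By (4) and (5), the eigenvectors in full bins satisfy
$$\psi_j(y)^2\le\frac{2\eta^2}{\langle h,Qh\rangle}\le\frac{64\,\ell^{15/4}}N.$$
Since $\kappa\ge4$, this completes the proof of (b). ∎

### D. The critical point: $\alpha=1$

Fix $x$ and $|E|\le R$. On the sites $u\ne x$ put $D_u=a(|u-x|)$, so that $\operatorname{Tr}D\ge c\log N$. Let $t_j$ be the eigenvalues of
$$T=D^{1/2}(H^{(x)}-E)^{-1}D^{1/2}.$$
For the matrix $H^{(x)}$ and $Z=E+iD$, the variable of Lemma 2 is
$$n=\operatorname{Im}\operatorname{Tr}(T^{-1}-i)^{-1}=\sum_j\frac{t_j^2}{1+t_j^2}.$$

The matrix $(H^{(x)}-E)^{-1}D$ also has eigenvalues $t_j$. Let $\sigma_j$ be its singular values. Weyl's inequality [16] states that $\sum g(|t_j|)\le\sum g(\sigma_j)$ whenever $g$ is increasing and $g(e^t)$ is convex. Hence
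$$n\le\sum_j\log(1+t_j^2)\le\sum_j\log(1+\sigma_j^2).$$
In (7), $h$ is $D$ times a standard Gaussian vector. Integrating over it and applying Lemma 2, we find
$$\mathbb E\,e^{-\|f_E\|^2/2}\le\mathbb E\prod_j(1+\sigma_j^2)^{-1/2}\le(\mathbb Ee^{-n})^{1/2}\le N^{-c}.$$
Thus $\mathbb P(\|f_E\|^2<c\log N)\le N^{-c/2}$. Lemma 3 gives the estimate in (c), and (1) and (8) then give $\langle I_q\rangle\to0$. ∎

## VI. Conclusion

For every fixed bandwidth, the mean inverse participation ratio stays away from zero exactly when $\alpha>1$. In each regime the threshold enters through one elementary fact.

- For $\alpha>1$, the variances across a cut are bounded by a product of two summable weights. This gives Lemma 4, and rare weak cuts then force localization.
- For $\alpha<1$, the hopping $L^{-\alpha}$ exceeds the level spacing $1/L$ of an interval of length $L$. This is the content of (18).
- For $\alpha=1$, the series $\sum_ra(r)$ diverges, which already excludes localization.

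Ref. [1] contains no formally stated theorem. We have taken its main result to be the transition named in its title, together with the power-law tails. Localization is proved in the sense of tightness, which covers all but an arbitrarily small fraction of the states rather than each of the $N$ states. The bound (2) carries a logarithmic factor.

The further predictions of [1] are not proved here. These concern the dependence of the localization length on $b$, wave-packet spreading, fluctuations of $I_q$, level statistics, and multifractality at $\alpha=1$.
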